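# Costly Choices: Global Tests Based on Locally Selected Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doksum and Schafer proposed choosing a bandwidth at each covariate value by maximizing a local test statistic, and summing the squared local statistics to obtain a more powerful global test. We find the null distribution and the power of such tests when the smallest permitted bandwidth tends to zero. In Gaussian white noise, the average of the squared maximal standardized statistics converges, after centering and scaling, to Landau's 1-stable law. So does the proportion of covariate values declared significant. Both limits hold in every dimension, for bounded, compactly supported kernel classes with polynomial covering numbers. The first also holds for local slope $t$-statistics in random design regression, under regularity conditions and with polynomially many observations per window. For slope statistics in one-dimensional white noise, the anticipated gain in power does not occur. The test has trivial limiting power against fixed-shape $n^{-1/2}$ alternatives. When the smallest bandwidth lies between $1/n$ and $n^{-1/(2s+1)}$, its separation rate over a Hölder ball of order $s$ is, up to powers of $\log\log n$, the estimation rate $n^{-s/(2s+1)}$ instead of the testing rate $n^{-2s/(4s+1)}$. An unstandardized version based on local means has power tending to zero against a range of linear trends.

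## 1 Introduction. Local Windows and Global Tests.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y=\mu(X)+\sigma\xi$, and let $H$ be the hypothesis that $\mu$ is constant. Order the observations by $X$, and let $t_{ij}$ be the $t$-statistic of the least squares slope through observations $i,\dots,j$. Doksum and Schafer (2005) give each covariate value the window that maximizes $|t_{ij}|$ among those containing it and having at least $k$ observations. They expect that letting the bandwidth vary with location will also improve global tests of $H$. Their Remark 2.3 proposes a weighted sum of squared local statistics, each computed at its own bandwidth. With standardized slopes as the local statistics, this gives

$$S_n=\frac1n\sum_{l=1}^n\ \max\{t_{ij}^2:\ i\le l\le j,\ j-i+1\ge k\}. \tag{1}$$

What is the null distribution of such a statistic, and does it deliver the extra power?

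Put $\delta=(k-1)/n$ and $L=\log(1/\delta)$. Let $\Lambda$ have the law of Landau (1944), defined by

$$E e^{-t\Lambda}=t^t,\qquad t>0.$$

This is the 1-stable law totally skewed to the right. It has a positive density and no finite mean. Assume a Lipschitz design density bounded away from zero on $[0,1]$, independent errors with an exponential moment, and $n^c\le k=o(n)$ for some $c>0$. We show that under $H$

$$\tfrac12L\,(S_n-b_\delta)\Rightarrow\Lambda,$$

where $b_\delta\sim2\log L$ depends on neither the design nor the error distribution. The result is derived from a white noise theorem that holds for general kernels in any dimension.

Informally, the best window at a typical point is equally likely to lie in any of about $L$ octaves of bandwidth. A bounded number of selected windows therefore have length of order $1/L$. Their heavy-tailed lengths govern the fluctuations of the whole average.

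The selection also hides any signal that is too weak to change which window wins at most points. Sections 2.2–2.4 quantify the loss of power for slope statistics in the white noise model. For smoothness classes, and for bumps of polynomially small width, it is a power of $n$. Section 2.5 treats an unweighted sum of unstandardized terms, which does worse.

**Remark 1.1: Earlier work on tests.** With one small bandwidth, integrated squares are asymptotically normal (Bickel and Rosenblatt (1973), Härdle and Mammen (1993)). Integrating first and then maximizing over the bandwidth attains the testing rate of Ingster (1982) up to a power of $\log\log n$ (Spokoiny (1996), Horowitz and Spokoiny (2001)). Maximizing over bandwidths at one location gives Gumbel limits (Darling and Erdős (1956), Armstrong and Kolesár (2018)); our Lemma 4.2 is a version of these results without explicit constants. Dümbgen and Spokoiny (2001) and Sharpnack and Arias-Castro (2016) maximize over both location and bandwidth, and Chan and Walther (2013) average over both. We know of no earlier limit theorem for the order of operations in (1). Lepski and Spokoiny (1999) obtain optimal tests from a different pointwise adaptive rule, so our negative results concern selection by maximal significance, not all variable bandwidths.

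**Remark 1.2: Earlier work on the limit.** The law of $\Lambda$ is also called the continuous Luria–Delbrück law. It arises from the same informal mechanism in cutting and percolation on trees (Janson (2004), Schweinsberg (2012), Bertoin (2014)). The constant in Theorem 2.1(b) matches the one Schweinsberg and Bertoin find for the giant cluster. Those proofs use the branching structure. Ours obtains a functional equation for the Laplace transform from scale invariance and the Gaussian correlation inequality.

**Remark 1.3: Scope.** All results assume $\delta\to0$, which is needed if the windows are to follow features of shrinking width. The fixed fraction $k\approx0.05n$ that Doksum and Schafer suggest for computation is not covered. Since $L$ grows slowly, we make no claim about accuracy in moderate samples.

## 2 Null Distribution and Power

Let $W$ be standard Gaussian white noise on $\mathbb R^d$. For a kernel $\psi$, put $\psi_{x,h}(y)=h^{-d/2}\psi((y-x)/h)$. We call this function a *window* at $x$ with bandwidth $h$, and $Z=W(\psi_{x,h})$ its statistic. The kernel ranges over a class $\mathcal K$.

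**Condition K.** The class $\mathcal K$ is nonempty and compact in $L^2$. Each $\psi\in\mathcal K$ has norm one, vanishes outside $[-1,1]^d$, and is bounded by a constant $A$. For $0<\varepsilon<1$, the windows with $x\in[0,1]^d$ and $1/e\le h\le1$ can be covered by $(A/\varepsilon)^A$ balls of radius $\varepsilon$ in $L^2$.

A window is *allowed* if $\delta\le h\le1$ and it vanishes outside $[0,1]^d$. With $\sup\emptyset=0$, define

$$T_\delta(x)=\sup\{|Z|:\text{ allowed windows at }x\},\qquad S_\delta=\int_{[0,1]^d}T_\delta(x)^2\,dx .$$

The main example has $d=1$. For an interval $I$ with midpoint $c_I$, let

$$\psi_I(y)=\sqrt{12}\,|I|^{-3/2}(y-c_I)\mathbf 1_I(y),\qquad Z_I=W(\psi_I),$$

and take $\mathcal K=\{\psi_I:0\in I,\ |I|=1\}$. The allowed windows at $x$ then correspond to all intervals $I\subset[0,1]$ that contain $x$ and have length $h\ge\delta$. We call these the *slope windows*. Symmetric slope windows, and local means over intervals or cubes, also satisfy Condition K.

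Throughout, $c$ and $C$ are positive constants, and

$$L=\log(1/\delta),\quad u=\sqrt{2\log L},\quad v=(1-\eta)u,\quad \ell=6\log L,\quad \Omega=[L^{-6},1-L^{-6}]^d,$$

where $\eta>0$ is small and fixed. We also use maxima without the boundary restriction:

$$M_x(p,q)=\sup\{|W(\psi_{x,h})|:\psi\in\mathcal K,\ e^{-q}\le h\le e^{-p}\},\qquad M(q)=M_0(0,q).$$

By scale invariance, $M_x(p,q)$ has the law of $M(q-p)$. For $x\in\Omega$,

$$M_x(\ell,L)\le T_\delta(x)\le M_x(0,L). \tag{2}$$

### 2.1 The Null Distribution

Fix $\alpha\in(0,1)$ and an interior point $x_0$. Let $c_\delta$ be the $(1-\alpha)$-quantile of $T_\delta(x_0)$. Let $\hat\alpha_\delta$ be the volume of $\{x\in[0,1]^d:T_\delta(x)>c_\delta\}$, the set declared significant.

**Theorem 2.1:** Assume Condition K and let $\delta\to0$.

(a) There are constants $b_\delta\sim2\log L$ such that $\frac12dL\,(S_\delta-b_\delta)\Rightarrow\Lambda$.

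(b) There are constants $\alpha_\delta\to\alpha$ such that $dL\,(\hat\alpha_\delta-\alpha_\delta)\Rightarrow(1-\alpha)\log\frac1{1-\alpha}\cdot\Lambda$.

Both parts follow from one proposition.

**Proposition 2.1:** Assume Condition K and $0<\eta\le1/(20d)$. Let $g=g_\delta$ be nondecreasing and left continuous, with $g=0$ on $[0,v]$ and $g\le Cu^2$. Put $m(q)=Eg(M(q))$. Suppose that $m(\lambda L)-m(L)\to\Psi(\lambda)$ for every $\lambda>0$, where $\Psi'(1)=1$. Then there are constants $\beta_\delta$ such that

$$dL\int g(T_\delta(x))\,dx-\beta_\delta\Rightarrow\Lambda .$$

**Proof:** For a fixed integer $j\ge1$, put $R_j=dL\int g(T_{\delta/j}(x))\,dx$. We evaluate $Ee^{-tR_j}$ in two ways.

*Step 1: Tilted measures.* Let $R=dL\int g(T(x))\,dx$, where $T(x)$ is the supremum of $|Z|$ over some family of windows at $x$. For fixed $t\ge0$, define $dQ=e^{-tR}\,dP/Ee^{-tR}$. Let $G$ be any supremum of absolute values of linear functionals of $W$. Then

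$$\frac{dQ}{dP}\le e^{CLu^2},\qquad Q(G>y)\le P(G>y). \tag{3}$$

The first bound holds because $0\le R\le CLu^2$. For the second, let $\nu$ be the Stieltjes measure of $g$, so that $g(\infty)-g(T)=\int\mathbf 1\{T\le y\}\,\nu(dy)$. Expanding the exponential shows that $e^{-tR}$ is a constant multiple of

$$\sum_{p\ge0}\frac{(t\,dL)^p}{p!}\int\prod_{i=1}^p\mathbf 1\{T(x_i)\le y_i\}\,dx_i\,\nu(dy_i).$$

This is a positive mixture of indicators of symmetric convex sets. By the Gaussian correlation inequality, (G4) in the Appendix, each indicator is nonnegatively correlated with $\{G\le y\}$. This proves (3).

*Step 2: Adding smaller bandwidths.* We claim that for every such $Q$,

$$R_j-R_1\to d\log j\quad\text{in }Q\text{-probability}. \tag{4}$$

Let $j\ge2$. By stationarity,

$$\Delta(q):=m(q+\log j)-m(q)=E\big[g(M_0(-\log j,0))-g(M_0(0,q))\big]_+ ,$$

so $\Delta$ is nonincreasing. Compare $\Delta(L-\ell)$ with the successive increments of $m$ over $[(1-\varepsilon)L,L-\ell]$ and over $[L-\ell,(1+\varepsilon)L]$. Every limit point of $L\Delta(L-\ell)/\log j$ then lies between $\Psi(1+\varepsilon)/\varepsilon$ and $-\Psi(1-\varepsilon)/\varepsilon$. Letting $\varepsilon\to0$ gives $L\Delta(L-\ell)\to\log j$.

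Put $D(x)=g(M_x(\ell,L+\log j))-g(M_x(\ell,L))$. This variable has mean $\Delta(L-\ell)$, is bounded by $Cu^2$, and depends only on the noise within sup-distance $L^{-6}$ of $x$. Cut $\Omega$ by a grid of mesh $L^{-6}$. The integrals of $D$ over the cells split into $3^d$ families, each consisting of independent variables. Hoeffding's inequality gives

$$P\Big(\Big|\int_\Omega(D-ED)\Big|>L^{-2}\Big)\le C\exp(-cL^2/u^4).$$

By the first bound in (3), $dL\int_\Omega D\to d\log j$ in $Q$-probability.

For $x\in\Omega$, we have $g(T_{\delta/j}(x))-g(T_\delta(x))=D(x)$ unless both $M_x(0,\ell)$ and $M_x(L,L+\log j)$ exceed $v$. Let $G$ be the sum of these two maxima. It is a supremum of variables $|W(\psi_{x,h}\pm\psi'_{x,h'})|$ with $h'/h\le\delta L^6$. The two windows have inner product at most $A(2h'/h)^{d/2}$ in absolute value, so the variances are at most $2+o(1)$. Also $EG=o(u)$ by Lemma 4.1. By (3) and (G1),

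$$Q(G>2v)\le L^{-2(1-\eta)^2+o(1)}\le L^{-3/2}.$$

Hence $E_Q|R_j-R_1-dL\int_\Omega D|\le CLu^2(L^{-3/2}+L^{-6})\to0$, which proves (4).

*Step 3: Cutting the cube.* Divide $[0,1]^d$ into $K=j^d$ equal subcubes. Define $R^\circ$ like $R_j$, but use at $x$ only the windows that have $\delta/j\le h\le1/j$ and vanish outside the subcube containing $x$. Then $R^\circ\le R_j$. By scaling and independence, $R^\circ$ is distributed as the average of $K$ independent copies of $R_1$. We claim that

$$R_j-R^\circ\to0\quad\text{in }Q\text{-probability}. \tag{5}$$

Let $\mathcal A$ be the event $\sup_{x\in[0,1]^d}M_x(0,3\eta\log L)\le v$. By (3) and Lemma 4.1,

$$Q(\mathcal A^c)\le CL^{3d\eta-1+2\eta}\to0.$$

Let $\rho(x)$ be the distance from $x$ to the boundary of its subcube. On $\mathcal A$, the integrands of $R_j$ and $R^\circ$ differ only if some window at $x$ with $\rho(x)\le h\le L^{-3\eta}$ has $|Z|>v$. This requires either $\rho(x)\le L^{-6}$, or both $\rho(x)\le L^{-3\eta}$ and $M_x(0,\ell)>v$. Using (3) and Lemma 4.1 again,

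$$E_Q[(R_j-R^\circ)\mathbf 1_{\mathcal A}]\le CLu^2\big(L^{-6}+L^{-3\eta}L^{-1+2\eta}\big)\to0 .$$

This proves (5).

*Step 4: The functional equation.* For $t>0$ let $\phi(t)=t^{-1}\log Ee^{-tR_1}$. Apply (4) with $Q$ tilted by $R_1$, and (5) with $Q$ tilted by $R^\circ$. Both differences are nonnegative, so bounded convergence gives

$$Ee^{-tR_j}\sim K^{-t}e^{t\phi(t)},\qquad Ee^{-tR_j}\sim Ee^{-tR^\circ}=e^{t\phi(t/K)}.$$

Thus $\phi(t)-\phi(t/j^d)\to\log j^d$ for every $t>0$ and every $j$. It follows that $\phi(t)-\phi(1)\to\log t$ whenever $t$ is the $d$th power of a positive rational. Since $\phi$ is nondecreasing, this holds for all $t>0$.

With $\beta_\delta=-\phi(1)$ we obtain $Ee^{-t(R_1-\beta_\delta)}\to t^t$. In particular, the moments of $e^{-(R_1-\beta_\delta)}$ converge to those of $e^{-\Lambda}$. These moments determine the law, because $\sum_p p^pz^p/p!$ converges for $|z|<1/e$. Taking logarithms finishes the proof. $\square$

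**Proof of Theorem 2.1:**

Part (a): Take $g(y)=\frac12\big(\min\{\max(y,v),3u\}^2-v^2\big)$. By Lemmas 4.1 and 4.2, the two truncations change $\frac12EM(\lambda L)^2$ by $o(1)$. Lemma 4.2 therefore gives $\Psi(\lambda)=\log\lambda$. The same tail bounds and (2) show that, for each fixed $j$,

$$E\,\big|R_j-\tfrac12dL\,(S_{\delta/j}-v^2)\big|\to0. \tag{6}$$

The proposition now gives the limit law. By (2) and Lemma 4.2, $S_\delta/u^2\to1$ in probability, so $b_\delta\sim u^2$.

Part (b): By (2) and Lemma 4.2, $c_\delta\sim u$ and $P(M(\lambda L)\le c_\delta)\to(1-\alpha)^\lambda$. Put $\kappa_\alpha=-(1-\alpha)\log(1-\alpha)$ and $g(y)=\mathbf 1\{y>c_\delta\}/\kappa_\alpha$. Then

$$\Psi(\lambda)=\big[(1-\alpha)-(1-\alpha)^\lambda\big]/\kappa_\alpha,$$

so $\Psi'(1)=1$ and the proposition applies. Finally, $E\hat\alpha_\delta\to\alpha$ forces $\alpha_\delta\to\alpha$. $\square$

We return to the regression model.

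**Theorem 2.2:** Suppose $X$ takes values in $[0,1]$ and has a Lipschitz density there that is bounded away from zero. Suppose $\xi$ is independent of $X$, has mean zero and variance one, and has a finite moment generating function near zero. Let $n^c\le k=o(n)$ for some $c>0$, and let $\delta=(k-1)/n$. Then under $H$,

$$\tfrac12L\,(S_n-b_\delta)\Rightarrow\Lambda,$$

where $b_\delta$ is the constant of Theorem 2.1(a) for the slope windows.

**Proof:** To an interval $[y,z]\subset(0,1]$ of length at least $\delta$, assign the statistic $Z'=t_{\lceil ny\rceil,\lceil nz\rceil}$. Intervals starting at $0$ may be ignored, by continuity. As the interval ranges over those containing $x$, the index set ranges over exactly those in (1) with $l=\lceil nx\rceil$. Hence $S_n=\int\sup Z'^2\,dx$.

Lemma 4.5 gives a coupling with $|Z'-Z|=O_P(1)(\sqrt h+k^{-1/4})$ uniformly. Together with Lemma 4.1(c), this verifies the conditions of Lemma 4.4. Therefore $L(S_n-S_\delta)\to0$ in probability. $\square$

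**Remark 2.1:** The constant $b_\delta$ is not explicit, but any null quantile can replace it. For example, $\frac12dL(S_\delta-\operatorname{med}S_\delta)\Rightarrow\Lambda-\operatorname{med}\Lambda$. By Theorem 2.2, a critical value simulated from Gaussian white noise is asymptotically valid for $S_n$.

### 2.2 Power for Vertical Alternatives

For the rest of Section 2, $d=1$, $\delta=\delta_n\to0$, and we observe

$$dY=f(x)\,dx+dW,\qquad f=\sqrt n\,\mu/\sigma .$$

This is the white noise counterpart of regression with a uniform design. Through Section 2.4 we use the slope windows. The observed statistics are

$$Z_I'=\mathrm{EFF}_I+Z_I,\qquad \mathrm{EFF}_I=\int f\psi_I ,$$

and $\mathrm{EFF}_I$ is the efficacy of Doksum and Schafer. Write $T'$ and $S'$ for $T=T_\delta$ and $S=S_\delta$ computed from $Z'$. Let $\mathrm{EFF}(x)$ be the supremum of $|\mathrm{EFF}_I|$ over allowed windows at $x$. Then

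$$|T'(x)-\mathrm{EFF}(x)|\le T(x). \tag{7}$$

The test rejects when $S'$ exceeds the $(1-\alpha)$-quantile of $S$. That quantile is $b_\delta+2(\Lambda_\alpha+o(1))/L$, where $P(\Lambda>\Lambda_\alpha)=\alpha$.

**Theorem 2.3:** Let $\mu=\gamma_nr$, where $r$ is fixed, bounded and not almost everywhere constant. Put $\mathrm{EFF}^*=\sup_{I\subset[0,1]}|\mathrm{EFF}_I|$.

(a) If $\limsup\mathrm{EFF}^*/\sqrt{2\log L}<1$, the power tends to $\alpha$. In particular, this holds when $\gamma_n=O(n^{-1/2})$.

(b) If $\liminf\mathrm{EFF}^*/\sqrt{2\log L}>1$, the power tends to one.

**Proof:** Let $I_-$ and $I_+$ be the halves of $I$, and let $\chi_I=|I|^{-1/2}(\mathbf 1_{I_+}-\mathbf 1_{I_-})$ be the Haar function. Direct calculation gives

$$\psi_I=\tfrac{\sqrt3}2\,\chi_I+\tfrac1{\sqrt8}\,(\psi_{I_-}+\psi_{I_+}). \tag{8}$$

Hence some $\int r\psi_I$ is nonzero. Since $|\int r\psi_I|\le C\sqrt{|I|}$, the supremum defining $\mathrm{EFF}^*$ is attained at a fixed interval $I_0$, and $\mathrm{EFF}^*$ is a positive constant times $\sqrt n|\gamma_n|$.

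Part (a): Here $|\mathrm{EFF}_I|\le Cu\sqrt h$. Choose $\varepsilon\le1/20$ with $\limsup\mathrm{EFF}^*/u+2\sqrt\varepsilon<1-\varepsilon$. By Lemma 4.1(c), the conditions of Lemma 4.4 hold. So $L(S'-S)\to0$ in probability.

Part (b): On $I_0$, $T'\ge\mathrm{EFF}^*-|Z_{I_0}|\ge(1+c)u$ with probability tending to one. At every interior $x$, Anderson's inequality (G5) gives $P(T'(x)\le v)\le P(T(x)\le v)\to0$. Thus

$$S'/u^2\ge(1+c)^2|I_0|+(1-\eta)^2(1-|I_0|)-o_P(1).$$

For small $\eta$ the constant on the right exceeds one, while the critical value is asymptotic to $u^2$. $\square$

### 2.3 Power for Horizontal Alternatives

Next consider the shrinking bumps of Doksum and Schafer,

$$\mu(x)=\gamma\,r\big((x-x_0)/\theta\big),\qquad 0<x_0<1,$$

where $r$ is bounded and vanishes outside $[-1,1]$. Put

$$m_+=\max_z\Big|\int_z^1r\Big|,\qquad m_-=\max_z\Big|\int_{-1}^zr\Big| .$$

**Theorem 2.4:** Suppose $\delta\le\theta\le\delta^c$ for some $c>0$, and $n\gamma^2\theta^2\sigma^{-2}L\log(1/\theta)\to c_0\in[0,\infty)$. Then the power tends to

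$$P\big(\Lambda+\tfrac32c_0(m_+^2+m_-^2)>\Lambda_\alpha\big).$$

**Proof:** Put $a=\sqrt n\gamma\theta/\sigma$, so that $a=O(1/L)$. Every window satisfies $|\mathrm{EFF}_I|\le C|a|/\sqrt{\max(h,\theta)}$.

Let $\mathcal X=\{x\in[0,1]:|x-x_0|>L^{-3/2}\}$. A window at $x\in\mathcal X$ that meets the bump has $h\ge L^{-3/2}/2$, and so has $|\mathrm{EFF}_I|\le CL^{-1/4}$. Lemmas 4.1(c) and 4.4 give $L\int_{\mathcal X}|T'^2-T^2|\to0$ in probability.

On the complement, $LE\int_{\mathcal X^c}T^2=O(u^2L^{-1/2})\to0$. By (7) and the triangle inequality in $L^2(\mathcal X^c)$, it remains to find the limit of $L\int_{\mathcal X^c}\mathrm{EFF}(x)^2dx$.

Let $y=x-x_0\ge2\theta$. An interval containing $x$ and meeting the bump has $h\ge y-\theta$, and it meets the bump in some $[x_0+\theta z,x_0+\theta]$. For such an interval,

$$\mathrm{EFF}_I=a\,\psi_I(x_0+\theta z)\int_z^1r+O(|a|\theta h^{-3/2}),\qquad |\psi_I|\le\sqrt{3/h}.$$

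The interval $[x_0+\theta z,x]$ is allowed and attains the bound on $|\psi_I|$ at its left endpoint. Hence

$$\mathrm{EFF}(x)^2=a^2\big\{3m_+^2/y+O(\theta/y^2)\big\}.$$

The left side of the bump is treated in the same way, and the range $|x-x_0|\le2\theta$ contributes $O(a^2)$ to the integral. Since $\log L=o(\log(1/\theta))$, the required limit is $3c_0(m_+^2+m_-^2)$. Theorem 2.1(a) completes the proof. $\square$

### 2.4 Power over Smoothness Classes

Fix $s>0$, put $p=\lceil s\rceil-1$, and write $\bar\mu=\int_0^1\mu$. Let $\mathcal H(\rho)$ consist of the functions with

$$|\mu^{(p)}(x)-\mu^{(p)}(y)|\le|x-y|^{s-p}\quad\text{and}\quad\|\mu-\bar\mu\|_2\ge\rho.$$

**Theorem 2.5:** Suppose $1/n\le\delta\le n^{-1/(2s+1)}$ and $\rho\to0$.

(a) If $\rho=O\big([n(\log\log n)^6]^{-s/(2s+1)}\big)$, the infimum of the power over $\mathcal H(\rho)$ tends to $\alpha$.

(b) If $\rho\,(n/\log\log n)^{s/(2s+1)}\to\infty$, this infimum tends to one.

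**Proof:** Note that $L\asymp\log n$ and $u^2\asymp\log\log n$.

Part (a): By (G5), the power is never below the level. Take

$$\mu(x)=c\,\theta^s\sin(2\pi x/\theta),\qquad \theta\asymp[n(\log\log n)^6]^{-1/(2s+1)},$$

with $1/\theta$ an integer and the constants chosen so that $\mu\in\mathcal H(\rho)$. The bound $|\mathrm{EFF}_I|\le\|f\|_\infty\sqrt h$ and integration by parts give

$$|\mathrm{EFF}_I|\le\varepsilon_n\min(h/\theta,\theta/h)^{1/2},\qquad \varepsilon_n=O(u^{-6}).$$

So $|\mathrm{EFF}_I|\le L^{-2}$ outside the band $|\log(h/\theta)|\le4\log L$. With $q=\log(1/\theta)-4\log L$, it follows that

$$T'(x)\le T(x)+L^{-2}+\varepsilon_n\mathbf 1\{M_x(q,q+8\log L)\ge T(x)-\varepsilon_n\}.$$

We have $q\asymp L$ and $q\le L$. By Lemma 4.3, the indicator has mean $O(u^4/L)$ for $x\in\Omega$. Lemma 4.1(b) then gives

$$E(S'-S)_+\le Cu\,(L^{-2}+u^{-2}L^{-1})=o(1/L).$$

The power at $\mu$ therefore tends to $\alpha$.

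Part (b): Let $\Pi_J$ denote averaging over the dyadic cells of length $2^{-J}$, and put $\nu_j=\sum\mathrm{EFF}_I^2$, summed over the dyadic cells of length $2^{-j}$. By (8) and Parseval's identity,

$$\|\Pi_J(f-\bar f)\|_2^2\le C\sum_{j\le J}\nu_j . \tag{9}$$

If $2^{-J}\ge\delta$, then $\nu_j\le2^j\|\mathrm{EFF}\|_2^2$ for $j\le J$. The right side of (9) is then at most $C2^J\|\mathrm{EFF}\|_2^2$.

We also use a standard approximation argument of Ingster's type. Group the cells into runs of $2^i>p$ consecutive cells, with $i$ fixed. On each run, $\mu-\bar\mu$ is within $C2^{-Js}$ of a polynomial of degree at most $p$. If such a polynomial has mean zero on every cell of the run, it has more than $p$ zeros and vanishes. Equivalence of norms in finite dimension gives

$$\|\Pi_J(\mu-\bar\mu)\|_2\ge c\|\mu-\bar\mu\|_2-C2^{-Js}. \tag{10}$$

Choose $2^{-J}\asymp(\log\log n/n)^{1/(2s+1)}$. Then $\|\mathrm{EFF}\|_2^2\ge c\,n\rho^22^{-J}\gg u^2$ uniformly over $\mathcal H(\rho)$. By (7), $\sqrt{S'}\ge\|\mathrm{EFF}\|_2-\sqrt S$, and the result follows. $\square$

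**Remark 2.2: A common bandwidth.** The loss is caused by the selection, not by the slope statistics. The sum of $Z_I'^2$ over the dyadic cells of length $2^{-j}$ is chi-square with $2^j$ degrees of freedom and noncentrality $\nu_j$. Combine these tests over $j\le\log_2n$ by Bonferroni's inequality. The critical values are $2^j+O(2^{j/2}\log\log n)$. By Chebyshev's inequality and (9), the combined test is consistent whenever

$$\|\Pi_J(f-\bar f)\|_2^2\gg2^{J/2}\log\log n\quad\text{for some }J\le\log_2n.$$

For $s\ge1/4$, (10) shows that this holds on $\mathcal H(\rho)$ when $\rho\gg(\log\log n/n)^{2s/(4s+1)}$. For a nonzero bump with $1/n\ll\theta\to0$, take $2^{-J}$ to be a small multiple of $\theta$. The condition then holds when $n\gamma^2\theta^{3/2}\gg\log\log n$.

### 2.5 Unstandardized Terms

Remark 2.3 of Doksum and Schafer displays a sum of squared differences between a local linear fit and $\bar Y$. We consider its unweighted form, with bandwidths chosen by estimated efficacy. For the uniform kernel on a symmetric window, the difference is

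$$D_h(x)=h^{-1}Y[x-h/2,x+h/2]-Y[0,1],$$

with null variance $1/h-1$. Let $\hat h(x)$ be the smallest maximizer of $D_h(x)^2/(1/h-1)$ over those $h\in[\delta,1/2]$ for which the window lies in $[0,1]$. Put

$$\tilde S=\int_{\delta/2}^{1-\delta/2}D_{\hat h(x)}(x)^2\,dx.$$

**Proposition 2.2:** Let $\mu(x)=\gamma x$ and $a=\sqrt n|\gamma|/\sigma$. If $L^6\le a=o((\delta L)^{-1/2})$, the test that rejects when $\tilde S$ exceeds its null $(1-\alpha)$-quantile has power tending to zero.

**Proof:** Take $\mathcal K=\{\mathbf 1_{[-1/2,1/2]}\}$. Put $Z'=D_h/\sqrt{1/h-1}$ for $h\le1/2$, and $Z'=0$ otherwise.

Under $H$, $Z'=(Z-\sqrt h\,W[0,1])/\sqrt{1-h}$ for $h\le1/2$. Since $\sqrt h\,|Z|\le2\sup_y|W[0,y]|$, we have $|Z'-Z|=O_P(\sqrt h)$ uniformly. Lemma 4.4, together with (4) at $t=0$ and (6), gives $\frac12L(S'_\delta-S'_{2\delta})\to\log2$ in probability. The integrands of $S'_\delta$ and $S'_{2\delta}$ differ only where $\hat h<2\delta$. Therefore

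$$\tilde S\ge\Big(\frac1{2\delta}-1\Big)(S'_\delta-S'_{2\delta})=\frac{\log2+o_P(1)}{\delta L},$$

and the critical value is eventually at least $1/(2\delta L)$.

Under the alternative, $D_h(x)$ is its null version plus the signal $\pm a(x-1/2)$. By Lemma 4.1(a), with probability tending to one every null $|Z'|$ is at most $2\sqrt L$. Work on this event.

Suppose $x$ is at least $L^{-3}$ from each of $0$, $1/2$ and $1$. Then $h=L^{-3}$ gives $|Z'|\ge L^{3/2}-2\sqrt L\ge4\sqrt L$. At $\hat h(x)$, the noise is therefore no larger than the signal, and $|D_{\hat h}(x)|\le a$. The remaining $x$ have measure at most $4L^{-3}$, and there $D_{\hat h}^2\le a^2+8L/\delta$. Hence

$$\tilde S\le a^2+32/(\delta L^2)=o(1/(\delta L)).\qquad\square$$

## 3 Examples

We take $\sigma=1$ and $\delta=n^{-3/4}$ in the white noise model.

### 3.1 A Linear Trend

For $\mu(x)=\gamma x$ we have $\mathrm{EFF}^*=|\gamma|\sqrt{n/12}$. By Theorem 2.3, the limiting power of $S'$ jumps from $\alpha$ to one at $|\gamma|=\sqrt{24\log\log n/n}$. The unstandardized statistic $\tilde S$ has power tending to zero throughout the range

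$$n^{-1/2}\log^6n\le|\gamma|\ll n^{-1/8}(\log n)^{-1/2}.$$

The ordinary slope test is consistent in all of this range. The trend hurts $\tilde S$ because it makes wide windows win, and these replace the large squared noise terms of the narrow windows.

### 3.2 A Narrow Bump

Let $r=\mathbf 1_{[-1,1]}$, $\theta=n^{-1/2}$ and $\gamma=c/\log n$. Theorem 2.4 gives the limiting power $P(\Lambda+9c^2/2>\Lambda_\alpha)$, which is less than one. The common bandwidth test of Remark 2.2 is already consistent when $\gamma\gg n^{-1/8}\sqrt{\log\log n}$. Thus local selection loses a power of $n$ even for a spatially concentrated alternative.

### 3.3 Lipschitz Alternatives

For $s=1$, local selection needs an $L^2$ separation of $n^{-1/3}$, while a common bandwidth needs $n^{-2/5}$, in each case up to powers of $\log\log n$.

## 4 Appendix

We use the following facts. Let $G$ be the supremum of the absolute values of a separable, bounded, nondegenerate centered Gaussian field with variances at most $\varsigma^2$.

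- **(G1)** Borell's inequality: $P(G>EG+y)\le e^{-y^2/(2\varsigma^2)}$ for $y>0$.
- **(G2)** Dudley's bound: if $\varsigma\le1$ and the covering numbers in the canonical metric are at most $(D/\varepsilon)^A$ with $D\ge2$, then $EG\le C_A\varsigma\sqrt{\log(D/\varsigma)}$. For (G1) and (G2), see Ledoux and Talagrand (1991).
- **(G3)** Ehrhard (1983): $\Phi^{-1}(P(G\le y))$ is concave in $y>0$.
- **(G4)** Royen (2014): under a centered Gaussian measure, $P(A_1\cap A_2)\ge P(A_1)P(A_2)$ for closed symmetric convex sets $A_1,A_2$.
- **(G5)** Anderson (1955): translating such a set does not increase its centered Gaussian measure.

The last three pass from finite dimension to our fields by separability.

**Lemma 4.1:** Assume Condition K.

(a) For all $q,y\ge0$,

$$P(M(q)>y)\le(q+1)e^{-(y-C)_+^2/2},\qquad P\Big(\sup_{x\in[0,1]^d}M_x(0,q)>y\Big)\le Ce^{dq}e^{-(y-C)_+^2/2}.$$

(b) For fixed $\eta\in(0,1)$ and large $L$, $P(M(\ell)>v-1)\le L^{-1+2\eta}$. Also $EM(\ell)=o(u)$, and $E[M(q)^2;M(q)>3u]=O(L^{-7})$ when $q=O(L)$.

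(c) For fixed $\varepsilon>0$, with probability tending to one all allowed windows with $h\ge L^{-\varepsilon}$ have $|Z|\le2\sqrt{d\varepsilon}\,u$.

**Proof:** By (G1) and (G2), the supremum of $|Z|$ over $x\in[0,1]^d$ and $1/e\le h\le1$ exceeds $y$ with probability at most $e^{-(y-C)_+^2/2}$. Rescaling and a union bound give (a). Parts (b) and (c) follow from (a), using $e^{-v^2/2}=L^{-1+2\eta-\eta^2}$. $\square$

**Lemma 4.2:** Assume Condition K, and let $\Gamma$ be a standard Gumbel variable. There are constants $\zeta_L\sim\log L$ such that, whenever $q\sim\lambda L$ with $\lambda>0$,

$$\tfrac12M(q)^2-\zeta_L\Rightarrow\Gamma+\log\lambda ,$$

and the means converge. Moreover $P(M(q)\le v)=O(L^{-18})$ for every fixed $\eta\in(0,1)$.

**Proof:** Put $B=(\log L)^2$ and $\tau=20\log L$.

*Independent blocks.* For $0\le i<N_-=\lfloor q/(B+\tau)\rfloor$, let $M_i=M_0\big(i(B+\tau),\,i(B+\tau)+B\big)$. Let $C_i$ be the centered cube of radius $e^{-(i+1)(B+\tau)}$. Compute $M_i'$ like $M_i$, after replacing $W$ on $C_i$ by a fresh independent noise. Then $M_i'$ depends on $W$ only through $C_{i-1}\setminus C_i$, so the $M_i'$ are independent copies of $M(B)$.

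The restriction to $C_i$ of a window in block $i$ has norm at most $A(2e^{-\tau})^{d/2}\le CL^{-10}$. Restriction does not increase covering numbers. So (G1) and (G2) give $E|M_i-M_i'|^2\le CL^{-20}\log L$, and hence

$$E\max_i|M_i-M_i'|^2=O(L^{-18}). \tag{11}$$

Thus, up to the error in (11), $M(q)$ is at least the maximum of $N_-$ independent copies of $M(B)$. By (G4), it is stochastically at most the maximum of $N_+=\lceil q/B\rceil$ such copies. Both $N_\pm$ are asymptotic to $\lambda L/B$.

*One block.* Let $\kappa$ be the increasing function that maps a standard normal variable to one with the law of $M(B)$. It is positive, and it is convex by (G3). We have $\kappa(z)\ge z$, because $M(B)$ dominates a standard normal variable. Lemma 4.1(a) gives $\kappa(z)/z\to1$ as $z\to\infty$, and $\kappa(0)=O(\sqrt{\log B})=o(u)$. Convexity now implies

$$0\le\kappa'\le1,\qquad \kappa'(z)\ge1-\kappa(0)/z\quad(z>0). \tag{12}$$

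Therefore $|\kappa(z)\kappa'(z)-z_+|\le\kappa(0)$. In other words, $\frac12\kappa(z)^2-\frac12z_+^2$ has Lipschitz constant $o(u)$.

*Maxima.* The maximum of $N$ independent copies of $M(B)$ has the law of $\kappa(Z_N^*)$, where $Z^*_N$ is the maximum of $N$ independent standard normals. Define $z_L\sim u$ by $1-\Phi(z_L)=B/L$. For $N\sim\lambda L/B$, the variable $z_L(Z_N^*-z_L)$ converges to $\Gamma+\log\lambda$ in law, together with its first two moments (Pickands (1968)). The Lipschitz bound gives

$$E\,\big|\tfrac12\kappa(Z_N^*)^2-\tfrac12\kappa(z_L)^2-z_L(Z_N^*-z_L)\big|\to0 .$$

Take $\zeta_L=\frac12\kappa(z_L)^2$. The upper and lower comparisons then have the same limit in law and in mean; by the Cauchy–Schwarz inequality, the error (11) affects neither. This proves the first assertion.

Finally, $P(M(q)\le v)\le\Phi(v+1)^{N_-}+O(L^{-18})$. Since $N_-(1-\Phi(v+1))\ge L^\eta$ for large $L$, the first term is negligible. $\square$

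**Lemma 4.3:** Assume Condition K. If $q\asymp L$ and $q\le L$, then uniformly in $x\in\Omega$,

$$P\big(M_x(q,q+8\log L)\ge T_\delta(x)-1/(2u)\big)=O(u^4/L).$$

**Proof:** Use the block construction of Lemma 4.2 at $x$. Place one block at $[q,q+B]$ and $N\asymp L/B$ further blocks inside $[\ell,q]$, with gaps $\tau$. By (2), $T_\delta(x)$ is at least the maximum over those $N$ blocks. By (11), the probability in question is at most

$$P\big(\kappa(Z_0)\ge\kappa(Z_N^*)-1/u\big)+O(L^{-2}),$$

where $Z_0$ is standard normal and independent of $Z_N^*$.

Except with probability $O(L^{-2})$, we have $3u/4\le Z_N^*\le3u$. By (12), $\kappa'\ge1/2$ on $[u/2,\infty)$, so the event then implies $Z_0\ge Z_N^*-2/u$. For $z\le3u$ we have $1-\Phi(z-2/u)\le C(1-\Phi(z))$. Since $E[1-\Phi(Z_N^*)]=1/(N+1)=O(u^4/L)$, the lemma follows. $\square$

**Lemma 4.4:** Assume Condition K with $d=1$. Let $Z'$ be another field on the allowed windows, possibly dependent on $W$, with pointwise supremum $T'(x)=\sup|Z'|$. Let $\mathcal X\subset[0,1]$ be a nonrandom Borel set, which may depend on $\delta$, and fix $0<\varepsilon\le1/20$. Suppose that, with probability tending to one, all allowed windows at all $x\in\mathcal X$ satisfy

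- $|Z'-Z|\le L^{-2}$ if $h\le L^{-6}$;
- $|Z'-Z|\le L^{-\varepsilon/3}$ if $h\le L^{-\varepsilon}$;
- $|Z'|\le(1-\varepsilon)u$ if $h>L^{-\varepsilon}$.

Then $L\int_{\mathcal X}|T'^2-T_\delta^2|\to0$ in probability.

**Proof:** Take $\eta=\varepsilon/9$ and write $T=T_\delta$. By Lemma 4.1(c), we may work on the event that the three conditions hold and that $|Z|\le v$ whenever $h>L^{-\varepsilon}$. On this event,

$$|T'\vee v-T\vee v|\le L^{-2}+L^{-3\eta}\mathbf 1\{M_x(0,\ell)>v-1\}.$$

Multiply by $T'\vee v+T\vee v\le7u+2T\mathbf 1\{T>3u\}$. By Lemma 4.1(b), the resulting bound has mean $O(uL^{-2}+uL^{-1-\eta})=o(1/L)$.

It remains to remove the truncation at $v$, which changes each square by at most $u^2$. For $x\in\Omega$, it has no effect unless $M_x(\ell,L)\le v+1$. That event has probability $O(L^{-18})$ by Lemma 4.2 applied with $\eta/2$. The complement of $\Omega$ has measure $2L^{-6}$. $\square$

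**Lemma 4.5:** Under the conditions of Theorem 2.2 and under $H$, the data and $W$ can be coupled so that

$$\big|t_{\lceil ny\rceil,\lceil nz\rceil}-Z_{[y,z]}\big|=O_P(1)\big(\sqrt h+k^{-1/4}\big)$$

uniformly over $[y,z]\subset(0,1]$ with $h=z-y\ge\delta$.

**Proof:** We may take $\mu=0$ and $\sigma=1$. Index the errors by the rank of $X$; they remain independent of each other and of the design. Let $\Sigma_l$ be their partial sums. Consider an index set $\{i,\dots,j\}$ with $N=nh+O(1)\ge k$ elements, and let $F$ be the distribution function of $X$. Let $w^X$, $w^F$ and $w^0$ be the vectors $(X_{(l)})$, $(F^{-1}(l/n))$ and $(l)$ on this set, each centered and scaled to unit length. All bounds below are uniform over index sets.

*Studentization.* Conditionally on the design, Bernstein's inequality bounds the inner products of $\xi$ with any $O(n^2)$ given unit vectors by $O_P(\log n)$. Since $k\ge n^c$, Rosenthal's inequality and a union bound give $N^{-1}\sum\xi_l^2=1+O_P(k^{-1/3})$. The residual variance obeys the same estimate. So

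$$t_{ij}=\langle w^X,\xi\rangle+O_P(k^{-1/3}\log n).$$

*Random spacings.* Let $U_{(l)}=F(X_{(l)})$ and $U_{(0)}=0$. Represent these as ratios of sums of exponential variables and apply Bernstein's inequality. With probability tending to one, for all $l'<l$,

$$|U_{(l)}-U_{(l')}-(l-l')/n|\le n^{-1}\sqrt{l-l'}\,\log^2n.$$

The derivative of $F^{-1}$ is Lipschitz and lies between two positive constants. Therefore, within the index set, $X_{(l)}-X_{(l')}$ differs from $F^{-1}(l/n)-F^{-1}(l'/n)$ by at most $Cn^{-1}\sqrt N\log^2n$. The centered vector $(F^{-1}(l/n))$ has length at least $cN^{3/2}/n$. Hence $\|w^X-w^F\|\le CN^{-1/2}\log^2n$, and

$$\langle w^X-w^F,\xi\rangle=O_P(k^{-1/2}\log^3n).$$

*Nonuniform design.* The increments of $w^F$ are $1+O(h)$ times those of $w^0$. So $w^F-w^0$ has increments $O(hN^{-3/2})$. Its entries sum to zero, so they are $O(hN^{-1/2})$. Summation by parts gives

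$$|\langle w^F-w^0,\xi\rangle|\le ChN^{-1/2}\max_l|\Sigma_l|=O_P(\sqrt h).$$

*Gaussian approximation.* Summation and integration by parts give

$$\langle w^0,\xi\rangle=\sqrt{\frac{12(N-1)}{N(N+1)}}\Big[\frac{\Sigma_{i-1}+\Sigma_j}2-\frac1{N-1}\sum_{l=i}^{j-1}\Sigma_l\Big],$$

$$Z_{[y,z]}=\sqrt{\frac{12}h}\Big[\frac{W[0,y]+W[0,z]}2-\frac1h\int_y^zW[0,x]\,dx\Big].$$

By Komlós, Major and Tusnády (1976), there is a coupling with $\sup_x|\Sigma_{\lfloor nx\rfloor}-\sqrt n\,W[0,x]|=O_P(\log n)$. Also $\max_l|\xi_l|=O_P(\log n)$. The two displayed expressions therefore differ by $O_P(k^{-1/2}\log n)$. Adding the four errors proves the lemma. $\square$
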